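# Universality of Distributionally Robust Chance-Constrained Programming with Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask when distributionally robust chance-constrained programs (DRCCPs) over Wasserstein balls can be written exactly as mixed-integer programs. For continuous decisions, the known reformulations let the uncertainty range over the whole space. We prove that knowing the sign of the uncertainty already rules them out. Consider the single constraint $\xi^\top x\ge1$ with $\xi\ge0$, $x$ in the standard simplex, and $\ell_1$ or $\ell_\infty$ transport cost. For suitable samples and radius, the feasible set projects onto any prescribed compact semialgebraic set. Deciding feasibility is complete for the existential theory of the reals ($\exists\mathbb R$). Both statements also hold for joint DRCCP with unrestricted two-dimensional uncertainty, and for its biconvex worst-case CVaR approximation. For every norm in dimension at least three, the whole space is the only full-dimensional convex support for which the number of integer variables can be bounded independently of the data. The main tool is a five-term identity, which also shows that maximizing a sum of linear ratios over a cube is $\exists\mathbb R$-complete.

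## 1 Introduction

### 1.1 Problem Setting

We consider the problem

$$\min_{x\in S}\ c^\top x\quad\text{s.t.}\quad\inf_{\mathbb P\in\mathcal P}\mathbb P\{\xi: f_t(x,\xi)\ge0,\ \forall t\in[T]\}\ge1-\epsilon, \tag{1}$$

where $S\subseteq\mathbb R^n$ and $\epsilon\in(0,1)$. We speak of single DRCCP when $T=1$ and of joint DRCCP otherwise. Three assumptions are in force throughout.

**(A1)** $f_t(x,\xi)=a_t(x)^\top\xi+b_t(x)$, where $a_t$ and $b_t$ are affine.

**(A2)** The support $\Xi\subseteq\mathbb R^m$ is closed and convex, and contains the samples $\zeta^1,\dots,\zeta^N$.

**(A3)** $\mathcal P$ consists of the distributions on $\Xi$ within 1-Wasserstein distance $\delta>0$ of the empirical distribution. The transport cost is a norm $\|\cdot\|$.

These instances belong to the convex class of Gu and Wang [1], so our lower bounds apply to that class. As in [1], $Z_D$ denotes the set of $x$ satisfying the chance constraint in (1). Its worst-case conditional value-at-risk (CVaR) approximation is

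$$Z_C=\Big\{x:\ \exists\,\alpha\in\mathbb R^T_{++},\ \sup_{\mathbb P\in\mathcal P}\mathrm{CVaR}_{1-\epsilon}\Big(\max_{t}\{-\alpha_tf_t(x,\xi)\}\Big)\le0\Big\}\subseteq Z_D .$$

A *mixed-integer convex formulation* of a set expresses it as a projection of $M\cap(\mathbb R^p\times\mathbb Z^q)$, where $M$ is closed and convex.

A set defined by finitely many weak polynomial inequalities is called *basic*. We call a class of instances *universal* if, for every compact semialgebraic set $V$, the class contains an instance whose feasible set is mapped onto $V$ by an affine map, and this map is a homeomorphism onto $V$ when $V$ is basic.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP and is believed to be larger.

### 1.2 Literature Review

Xie [2] and Chen, Kuhn and Wiesemann [3] found exact mixed-integer conic reformulations of (1), which are linear for the $\ell_1$ and $\ell_\infty$ norms. These were strengthened in [4, 5]. They require $\Xi=\mathbb R^m$ and, after rescaling, a common value of $\|a_t(x)\|_*$ for all $t$. Recent algorithmic work [6] makes the same two assumptions.

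Supports are treated in [1, 7, 8], but there the exact reformulations multiply decisions by dual variables. The scaled CVaR approximation originates in [9, 10]. Gu and Wang [1] describe $Z_C$ by biconvex constraints, and obtain a mixed-integer convex formulation when the decisions are binary. The authors of [11] note that optimizing the scaling appears difficult. These works leave open whether the products can be removed for continuous decisions.

Wasserstein DRCCP is NP-hard [12], but this is no obstacle to a mixed-integer reformulation. The standard obstruction is the midpoint lemma of Lubin, Vielma and Zadik [13]. Jiang and Xie [14, 15] studied representability for other chance-constrained and data-driven models. Universality theorems go back to Mnëv [16], and we use the usual normal forms and repeated squaring of $\exists\mathbb R$ theory [17, 18].

Optimizing a sum of linear ratios is NP-hard [19, 20], and is often described as NP-complete; see, e.g., [21]. We show that, unlike quadratic programming [22], it is not in NP unless $\mathrm{NP}=\exists\mathbb R$. To our knowledge, neither universality nor $\exists\mathbb R$-hardness was known for this problem or for (1).

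### 1.3 Contributions, Structure, and Notations

Our results are the following.

1. Single DRCCP with $\Xi=\mathbb R^n_+$ and $S$ a simplex is universal and $\exists\mathbb R$-complete (Theorem 2). All information is carried by the samples and the radius. The hardness extends to the transportation model of [1] with one customer.
2. For every norm, no full-dimensional polyhedral support $\Xi\ne\mathbb R^m$ with $m\ge3$ admits exact mixed-integer convex formulations for all data. For general convex supports, the number of integer variables is unbounded already at a fixed sample size (Theorem 3).
3. Joint DRCCP and the biconvex model of [1] are universal and $\exists\mathbb R$-complete with $\Xi=\mathbb R^2$ (Theorem 4).
4. The sum-of-linear-ratios problem is $\exists\mathbb R$-complete (Theorem 1).

Section 2 rewrites $Z_D$ in terms of distances, and Section 3 studies sums of ratios. Sections 4 and 5 treat single and joint DRCCP. Section 6 concludes.

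**Notation.** We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector, $e_j$ for the coordinate vectors, and $\Delta_n=\{x\in\mathbb R^n_+:e^\top x=1\}$. The dual norm is $\|\cdot\|_*$. We put $k=\epsilon N$, which need not be an integer. The sum of the $k$ smallest entries of $d$ is

$$\sigma_k(d)=\min\{\pi^\top d:\ 0\le\pi\le e,\ e^\top\pi=k\}.$$

## 2 Exact Reformulation

Let $d_i(x)$ be the distance from $\zeta^i$ to the unsafe set $U(x)=\{\xi\in\Xi:\min_tf_t(x,\xi)<0\}$, and let

$$\Psi(x)=\sigma_k(d(x))-N\delta .$$

We first recall a description of $Z_D$ due to [2, 3]. We include its short proof because we need it with a support.

**Lemma 1** *$x\in Z_D$ if and only if $\Psi(x)\ge0$.*

*Proof.* If $U(x)$ is empty, both conditions hold. Assume that it is nonempty.

If $\Psi(x)<0$, some $\pi\in[0,1]^N$ has $e^\top\pi>k$ and $\pi^\top d(x)<N\delta$. Moving mass $\pi_i/N$ from each $\zeta^i$ to an almost nearest unsafe point gives $\mathbb P\in\mathcal P$ with $\mathbb P(U(x))>\epsilon$.

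Conversely, take such a $\mathbb P$ and an optimal coupling. Let $\pi_i$ be the fraction of sample $i$ sent into $U(x)$. Then $e^\top\pi>k$ and $\pi^\top d(x)\le N\delta$. Scaling $\pi$ by $k/e^\top\pi<1$ gives $\Psi(x)<0$. ∎

We call an instance *strictly feasible* if $\Psi(x)>0$ for some $x\in S$.

**Lemma 2** (Midpoint lemma [13]) *Suppose that a set contains $w$ points and does not contain the midpoint of any two of them. Then each of its mixed-integer convex formulations has at least $\log_2w$ integer variables. If $w=\infty$, it has no such formulation.*

The next result gives upper bounds on complexity. It is proved in Appendix A.

**Proposition 1** *Let $S$ and $\Xi$ be polyhedra, and let all data be rational. For the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, deciding whether $S\cap Z_D\neq\emptyset$ is in $\exists\mathbb R$. For $\ell_1$ and $\ell_\infty$, it is in NP in each of the following cases:*

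*(a) $\epsilon N$ is bounded by a constant;*

*(b) $\Xi=\mathbb R^m$ and $T$ is bounded by a constant.*

## 3 Sums of Linear Ratios

By Lemma 1, the chance constraint is one inequality on a sum of distances, and these distances will be linear ratios. In this section, we encode a whole polynomial system in one such inequality.

Let $r_i=p_i/q_i$, $i\in[R]$, where $p_i$ and $q_i$ are affine functions on a cube $[0,1]^J$. We call this family *admissible* if

$$1\le q_i\le15\quad\text{and}\quad0\le r_i\le2\quad\text{on the cube}. \tag{2}$$

Its *excess* is $G=\sum_ir_i-R$. We use three known facts.

**Lemma 3** *(a) [23, Theorem 2.7.2] Every closed semialgebraic set is a finite union of basic sets.*

*(b) [17] It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $y_i=1$, $y_i+y_j=y_l$ and $y_iy_j=1$ has a solution with all variables in $[1/2,2]$.*

*(c) [24, Theorem 1] If a rational polynomial of degree at most four is positive on the unit cube, it is at least $2^{-2^{L_0}}$ there. Here $L_0$ is a fixed polynomial in the dimension and the encoding length.*

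The key step is a sum of linear ratios whose maximizers form a parabola.

**Lemma 4** *There are five linear ratios in $(a,b)$, with rational coefficients and satisfying the bounds (2) on $[-1,1]^2$, such that*

$$\sum_{i=1}^5r_i(a,b)-5=-\phi(a,b)\,(b-a^2)^2,\qquad\phi\ge10^{-5}\ \text{ on }[-1,1]^2 .$$

*Proof.* Direct calculation gives

$$\frac{v-u}{u-1}+\frac{v+u}{u+1}-\frac{2v}{u}=\frac{2(v-u^2)}{u(u^2-1)},\qquad
\frac{u-1}{v-u}+\frac{u+1}{v+u}-\frac2u=-\frac{2v(v-u^2)}{u(v^2-u^2)} .$$

Since $v^2-u^2-v(u^2-1)=(v+1)(v-u^2)$, their sum is

$$\frac{v-u}{u-1}+\frac{u-1}{v-u}+\frac{v+u}{u+1}+\frac{u+1}{v+u}-\frac{2(v+1)}{u}
=\frac{2(v+1)(v-u^2)^2}{u(u^2-1)(v^2-u^2)} . \tag{3}$$

Substitute $u=4+a$ and $v=16+8a+b$. Then $v-u^2=b-a^2$, and

$$u\in[3,5],\qquad v\in[7,25],\qquad v-u\in[4,20],\qquad v+u\in[10,30].$$

Each of the five signed terms $h_i$ on the left of (3) has its denominator in $[2,30]$ and satisfies $|h_i|\le20$. Take $r_i=1-h_i/20$, with $q_i$ equal to half the denominator. Then (2) holds, and $\phi\ge16/(20\cdot120\cdot625)>10^{-5}$. ∎

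**Theorem 1** *(a) For every compact semialgebraic set $V$, there is an admissible family with $G\le0$ on the cube, and an affine map that sends the zero set of $G$ in the cube onto $V$. It does so homeomorphically if $V$ is basic.*

*(b) Deciding whether $\max G\ge0$ for a rational admissible family is $\exists\mathbb R$-complete. It remains hard when $\max G\neq0$ is promised and all coefficients come from a fixed finite set.*

*Proof.* We proceed in four steps.

(i) A *square system* is a list of equations $B(z)=A(z)^2$ on $[0,1]^J$, with $A$ and $B$ affine. Linear equations are the case $A=0$. Choose an integer $M\ge1$ bounding all $|A|$ and $|B|$ on the cube. Apply Lemma 4 to each equation with $(a,b)=(A/M,B/M^2)$. The resulting admissible family has $G\le0$, with equality exactly at the solutions.

(ii) For part (a), rescale $V$ into a unit cube. By Lemma 3(a), write $V=\bigcup_l\bigcap_j\{g_{lj}\ge0\}$, with only one index $l$ if $V$ is basic. For large $M'$, the set $V$ is the projection of the zero set of

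$$\prod_l\sum_j\big(g_{lj}(z)-M's_{lj}\big)^2$$

in the unit cube of the variables $(z,s)$.

Since $4AA'=(A+A')^2-(A-A')^2$, this polynomial can be evaluated by affine operations and squarings. For each squaring $A^2$, introduce a variable $z'\in[0,1]$ and the equation $M''z'=A^2$, with $M''$ large. The value of the polynomial becomes an affine function, which we set to zero.

This is a square system whose solution set projects onto $V$. If $V$ is basic, all new variables are determined by $z$, so the projection is a homeomorphism by compactness. Step (i) now gives (a). Rational polynomials lead to rational families.

(iii) Membership in $\exists\mathbb R$ follows by introducing a variable for each ratio. For hardness, take a system from Lemma 3(b) and substitute $y_j=(1+3z_j)/2$. Replace each equation $y_iy_j=1$ by

$$4z'=(y_i-y_j)^2,\qquad4z'+4=(y_i+y_j)^2,$$

with a new variable $z'\in[0,1]$. Step (i), with $M=8$, gives a family with excess $G_0$. If the system is solvable, then $\max G_0=0$. Otherwise, Lemmas 4 and 3(c) give $G_0\le-10^{-5}\,2^{-2^{L_0}}$, with $L_0$ polynomial in the input size.

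(iv) It remains to obtain the promise. Let $L=L_0+5$ and $\eta_0=1/4$. Introduce new variables $4\eta_1,\dots,4\eta_L\in[0,1]$, and apply Lemma 4 to each pair $(a,b)=(\eta_{l-1},\eta_l)$. Add the two ratios

$$1+10^{-6}\eta_L,\qquad1-10^{-6}\eta_L/(1+\eta_L).$$

With $\rho_l=\eta_l-\eta_{l-1}^2$, this admissible family has excess

$$G_1=10^{-6}\frac{\eta_L^2}{1+\eta_L}-\sum_{l=1}^L\phi(\eta_{l-1},\eta_l)\rho_l^2 .$$

It is positive at $\eta_l^*=4^{-2^l}$. At any point, $|\eta_l-\eta_l^*|\le|\rho_l|+\frac12|\eta_{l-1}-\eta^*_{l-1}|$, and hence $\eta_L^2\le2(\eta_L^*)^2+8\sum_l\rho_l^2$. Therefore

$$0<\max G_1\le\eta_L^*<10^{-5}\,2^{-2^{L_0}} .$$

The two families have disjoint variables. So $\max(G_0+G_1)$ is positive if the system is solvable, and negative otherwise. Only finitely many different coefficients occur. ∎

## 4 Single DRCCP with Support Information

### 4.1 Nonnegative uncertainty

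We now consider the portfolio constraint

$$x\in\Delta_n,\qquad\inf_{\mathbb P\in\mathcal P}\mathbb P\{\xi^\top x\ge1\}\ge1-\epsilon,\qquad\Xi=\mathbb R^n_+ . \tag{4}$$

Once $\epsilon$ and the norm are fixed, an instance consists only of the samples and the radius.

**Theorem 2** *Fix $\epsilon\in(0,1/2]$ and the $\ell_1$ or $\ell_\infty$ norm. The class (4) is universal. For rational $\epsilon$, its feasibility problem is $\exists\mathbb R$-complete, and remains hard when every feasible instance is promised to be strictly feasible.*

*Proof.* Fix an admissible family of $R\ge1$ ratios on $[0,1]^J$. Put $n=2J+2R+1$ and $W=2(J+16R)$. We work with $w=Wx\in W\Delta_n$ and the constraint $\xi^\top w\ge30$. Multiplying the samples and the radius by $W/30$ restores the form (4). The closure of the unsafe set is

$$\bar U(w)=\{\xi\ge0:\xi^\top w\le30\}.$$

We construct an injective affine map $\omega:[0,1]^J\to W\Delta_n$, samples and a radius with two properties.

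- **(P1)** $\Psi(\omega(z))=G(z)$ for every $z$ in the cube.
- **(P2)** If $w\in W\Delta_n$ is not in the image of the cube, then $\Psi(w)<\max G$.

These imply $\max\Psi=\max G$. If $G\le0$, they also imply that the feasible set is $\omega(\{G=0\})$. The theorem then follows from Theorem 1 and Proposition 1, once the size of the construction is checked.

*(i) The embedding.* Label the coordinates by $j,\bar j$ for $j\in[J]$, by $i',i''$ for $i\in[R]$, and by $0$. Define vectors of norm one by

$$u^i=e_{i'},\ \ u^0=e_0\quad\text{for }\ell_1;\qquad u^i=e_{i'}+e_{i''},\ \ u^0=e\quad\text{for }\ell_\infty .$$

For $z\in\mathbb R^J$, let $w=\omega(z)$ be the unique solution of

$$w_j=z_j,\quad w_{\bar j}=1-z_j,\quad w_{i''}=1+\frac{p_i(z)-2q_i(z)}{30},\quad(u^i)^\top w=q_i(z),\quad e^\top w=W .$$

For $z$ in the cube, (2) gives $0\le w_{i''}\le1\le q_i$, $0\le w_{i'}\le15$ and $w_0\ge W/2$. Hence $w\in W\Delta_n$, and

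$$\|(w_{i'},w_{i''})\|_*=q_i(z),\qquad\|w\|_*=(u^0)^\top w . \tag{5}$$

*(ii) Residuals.* For arbitrary $w\in W\Delta_n$, put $z=(w_1,\dots,w_J)$. Since $e^\top w=W$, the $n$ coordinates of $w-\omega(z)$ can be written as linear forms $g_s^\top w$, $s\in[n]$. Let

$$E(w)=\sum_s|g_s^\top w|=\|w-\omega(z)\|_1 .$$

Choose an integer $\Gamma\ge1$ that bounds every $|g_s^\top w|$ on $W\Delta_n$, and also bounds the $\ell_1$-Lipschitz constant of $\omega$. Evaluating at the vertices of $W\Delta_n$ gives $\|g_s\|_\infty\le\Gamma/W$.

Let $\hat z_j=\min\{z_j,1\}$, so that $\hat z$ lies in the cube. Because $w_{\bar j}\ge0$, we have $z_j-\hat z_j\le|w_{\bar j}-(1-z_j)|$. Thus $\|z-\hat z\|_1\le E(w)$, and

$$\|w-\omega(\hat z)\|_1\le2\Gamma E(w). \tag{6}$$

*(iii) Ratio samples.* For $i\in[R]$, let $\zeta^i=2u^i+30e_{i''}$.

First suppose that $w=\omega(z)$ with $z$ in the cube. Then $(\zeta^i)^\top w=30+p_i$. Every $\xi\in\bar U(w)$ is nonnegative, so by (5),

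$$30\ge\xi_{i'}w_{i'}+\xi_{i''}w_{i''}\ge30+p_i-q_i\|\xi-\zeta^i\| .$$

This is where the support is used. It gives $d_i(w)\ge r_i(z)$. The point $\zeta^i-r_i(z)u^i$ belongs to $\bar U(w)$, so

$$d_i(\omega(z))=r_i(z). \tag{7}$$

Now let $w\in W\Delta_n$ be arbitrary, and put $\xi=\zeta^i-r_i(\hat z)u^i$. Then $\|\xi\|_\infty\le\|\xi\|\le32$ and $\xi^\top\omega(\hat z)=30$. With $h=\frac{32}{30}\|w-\omega(\hat z)\|_1$, the point $\xi/(1+h)$ lies in $\bar U(w)$ and within distance $32h$ of $\xi$. By (6),

$$d_i(w)\le r_i(\hat z)+70\,\Gamma E(w). \tag{8}$$

*(iv) Penalty samples.* For $s\in[n]$, let

$$\zeta^{s,\pm}=2u^0+\frac{30}{W}e\pm\frac{g_s}{\Gamma}.$$

These points satisfy $\zeta^{s,\pm}\ge2u^0$. Given $w\in W\Delta_n$, put $\theta_s=|g_s^\top w|/(\Gamma W)\le1$, and choose the sign for which $\pm g_s^\top w\le0$. The point $\xi=\zeta^{s,\pm}-(2-\theta_s)u^0$ is nonnegative, and

$$\xi^\top w=30+\theta_s(u^0)^\top w-\theta_sW\le30 .$$

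Therefore

$$\min_{\pm}\ \operatorname{dist}\big(\zeta^{s,\pm},\bar U(w)\big)\le2-\frac{|g_s^\top w|}{\Gamma W}. \tag{9}$$

If $w$ is in the image of the cube, this argument applies to both signs. Moreover, (5) gives $(\zeta^{s,\pm})^\top w=30+2\|w\|_*$. Both distances then equal $2$.

*(v) The instance.* Put

$$K=71R\Gamma^2W,\qquad N=\lceil(R+Kn)/\epsilon\rceil,\qquad N\delta=2k-R .$$

The first $R$ samples are the ratio samples. The others run cyclically through $\zeta^{1,+},\zeta^{1,-},\dots,\zeta^{n,+},\zeta^{n,-}$. Since $N\ge2k\ge2R+2Kn$, each entry of this list is used at least $K$ times.

At $w=\omega(z)$, the ratio samples have distances $r_i(z)\le2$, and all other samples have distance $2$. Hence $\sigma_k(d(w))=\sum_ir_i(z)+2(k-R)$, which is (P1).

For general $w$, we bound $\sigma_k$ by choosing weights $\pi$. Give weight one to each ratio sample. For each $s$, give weight one to $K$ copies of the closer of the points $\zeta^{s,\pm}$. Put the remaining weight on further penalty samples at distance at most $2$. This is possible because, by (9), at least $\lfloor(N-R)/2\rfloor\ge k-R$ penalty samples are that close. Now (8) and (9) yield

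$$\Psi(w)\le G(\hat z)+70R\Gamma E(w)-\frac{K}{\Gamma W}E(w)\le G(\hat z)-E(w).$$

By (6), $E(w)>0$ outside the image of the cube. This proves (P2).

For the families of Theorem 1(b), the coefficients come from a fixed finite set. Thus $\Gamma$, $K$ and $N$ are polynomial in $J+R$, and the instance is computed in polynomial time. ∎

**Corollary 1** *In the setting of Theorem 2, let $\epsilon$ be rational. Each of the following occurs for an instance of (4) with rational data.*

*(a) The feasible set has no mixed-integer convex formulation of any size.*

*(b) The feasible set is homeomorphic to a prescribed finite simplicial complex.*

*(c) There is exactly one feasible point, and a prescribed real algebraic number is a rational affine function of it.*

*Proof.* For (a), let $V$ be a circle, and apply Lemma 2 to feasible points with distinct images. For (b), let $V$ consist of the points $z$ of a simplex with $\prod_{j\in F}z_j=0$ for every non-face $F$. For (c), describe the number by its minimal polynomial and a rational isolating interval. ∎

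**Remark 1** *With $\Xi=\mathbb R^n$, problem (4) is a mixed-integer linear program [2, 3]. With $\Xi=\mathbb R^n_+$, Theorem 2 excludes every polynomial-time reduction to mixed-integer linear feasibility, unless $\mathrm{NP}=\exists\mathbb R$. This includes reductions that change variables nonlinearly.*

**Example 1** The transportation model in [1, Section 4.1] has a box support and $\ell_1$ cost. With one customer, unit capacities and unit minimum demand, it reads

$$\min\Big\{z:\ x\in[0,1]^n,\ e^\top x\ge1,\ \inf_{\mathbb P\in\mathcal P}\mathbb P\{\xi^\top x\le z\}\ge1-\epsilon\Big\},\qquad\Xi=[0,D]^n .$$

Since $\xi\ge0$, we may normalize $e^\top x=1$.

In the proof of Theorem 2, samples are only moved downward. The proof is therefore unchanged for the support $[0,D]^n$ with $D$ large. The isometry $\xi\mapsto De-\xi$ turns $\xi^\top x\ge1$ into $\xi^\top x\le D-1$. Hence it is $\exists\mathbb R$-complete to decide whether this model has a solution within a given cost.

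### 4.2 General norms and supports

The failure of exact formulations is not specific to the orthant, to polyhedral norms, or to large instances.

**Theorem 3** *Let $m\ge3$ and $\epsilon N>1$, and fix any norm. Let $\Xi\neq\mathbb R^m$ be closed and convex with nonempty interior. Consider $f(x,\xi)=b-a^\top\xi$, where $x=(a,b)\in S=[-1,1]^{m+1}$.*

*(a) For every $q$, there are $N$ samples and a radius such that $S\cap Z_D$ has no mixed-integer convex formulation with at most $q$ integer variables.*

*(b) If $\Xi$ is a polyhedron, there are $N$ samples such that, for every sufficiently small $\delta>0$, the set $S\cap Z_D$ has no mixed-integer convex formulation at all.*

*Proof.* The set $Z_D$ is a cone. It therefore suffices to find bounded families of points in $Z_D$ as in Lemma 2. Translating or dilating the uncertainty, together with the data, changes $Z_D$ by an invertible linear map.

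Take an interior point of $\Xi$, and move a Euclidean-nearest boundary point to the origin. Then $\Xi$ lies in a halfspace $H=\{\xi:\nu^\top\xi\le0\}$ and contains a Euclidean ball tangent to $\partial H$ at $0$. Thus the sets $\tau\Xi$ increase with $\tau$ and cover the interior of $H$. If $\Xi$ is a polyhedron, it coincides with $H$ near $0$.

*(i) The support $H$.* Define convex functions

$$w_1(a)=\|a\|_*,\qquad w_2(a)=\max\{a^\top\xi:\xi\in H,\ \|\xi\|\le1\}.$$

On the connected open set $\mathbb R^m\setminus\mathbb R\nu$, the function $\log(w_1/w_2)$ is nonnegative and locally Lipschitz. It is not constant, because $w_2(\nu)=0$. Its gradient is therefore nonzero on a set of positive measure.

By Alexandrov's theorem [25], a convex function has a second-order expansion almost everywhere. So we can choose $a_0\notin\mathbb R\nu$ at which $w_1$ and $w_2$ have such expansions and $\gamma=\nabla\log(w_1/w_2)(a_0)\neq0$. In particular, $w_2(a_0)<w_1(a_0)$.

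Since $m\ge3$, there is $\zeta\in\operatorname{int}H$ that is orthogonal to $a_0$ and not parallel to $\gamma$. Choose $h$ with $h^\top\zeta=h^\top\gamma=1$. Take $\zeta^1=\zeta$ and $\zeta^2=\dots=\zeta^N=0$, and put

$$\psi(a)=\frac1{1+(k-1)w_1(a)/w_2(a)},\qquad\beta(a)=\psi(a)\big(a^\top\zeta+N\delta\,w_1(a)\big).$$

The number $\beta(a_0)$ is positive and proportional to $\delta$. Hence, for small $\delta$ and for $(a,b)$ near $(a_0,\beta(a_0))$,

$$d_1=\frac{b-a^\top\zeta}{w_1(a)}<d_2=\frac b{w_2(a)},\qquad
\Psi(a,b)=d_1+(k-1)d_2-N\delta=\frac{b-\beta(a)}{\psi(a)w_1(a)} .$$

Along the line $a=a_0+sh$ we have $a^\top\zeta=s$, and the derivative $\psi_1$ of $\psi$ at $s=0$ is negative. The coefficient of $s^2$ in $\beta$ is $\psi_1+O(\delta)$. For all small $\delta$, it follows that

$$\beta(a_0+sh)=\beta_0+\beta_1s-\kappa s^2+o(s^2),\qquad\kappa>0 .$$

Let $s_j=4^{-j}$ and $x^j=(a_0+s_jh,\ \beta_0+\beta_1s_j-\frac9{10}\kappa s_j^2)$. Then $\Psi(x^j)>0$ for large $j$. For $l>j$, the midpoint $(a,b)$ of $x^j$ and $x^l$ has parameter $s\le\frac58s_j$. Uniformly in $l$, we get

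$$b-\beta(a)\le\Big(\frac{25}{64}-\frac9{20}+o(1)\Big)\kappa s_j^2<0$$

for large $j$. After discarding initial terms, $\Psi$ is positive at every $x^j$ and negative at every midpoint.

*(ii) The support $\Xi$.* For fixed $x$, the distances computed in $\tau\Xi$ converge to those computed in $H$ as $\tau\to\infty$. Indeed, the unsafe points in $\operatorname{int}H$ are dense in the unsafe subset of $H$. So the strict inequalities for $2^q+1$ of the points and their midpoints persist for large $\tau$. Rescaling and Lemma 2 give (a).

For a polyhedron, fix $\tau$ such that $\tau\Xi$ coincides with $H$ within distance one of the samples. For small $\delta$ and large $j$, all distances above are less than one, so they are unchanged. The whole infinite family persists, which gives (b). ∎

**Remark 2** *Neither $\Xi\neq\mathbb R^m$ nor $\epsilon N>1$ can be dropped. If $\Xi=\mathbb R^m$, then $O(N)$ binary variables suffice [2, 3]. If $\epsilon N\le1$, Lemma 1 gives the convex set $Z_D=\{x:d_i(x)\ge\delta/\epsilon,\ \forall i\}$.*

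For the Euclidean norm, universality holds with polytope supports. The proof is in Appendix A.

**Proposition 2** *Fix $\epsilon\in(0,1)$ and the $\ell_2$ norm. Single DRCCP with $S$ a unit cube and $\Xi$ a simplex is universal. For rational $\epsilon$, its feasibility problem is $\exists\mathbb R$-complete.*

## 5 Joint DRCCP and the Worst-Case CVaR Approximation

We first recall the biconvex model of [1].

**Lemma 5** (Proposition 1 and Example 1 in [1]) *Let $\Xi=\mathbb R^m$. Then $x\in Z_C$ if and only if either $U(x)=\emptyset$, or there are $\lambda,s,\alpha\ge0$ with*

$$\lambda\delta+\frac1N\sum_is_i\le\epsilon,\qquad1-s_i\le\alpha_tf_t(x,\zeta^i),\qquad\alpha_t\|a_t(x)\|_*\le\lambda\qquad\forall i,t. \tag{10}$$

With several rows, no support information is needed for universality.

**Theorem 4** *Fix $\epsilon\in(0,1)$ and any norm on $\Xi=\mathbb R^2$. Joint DRCCP with $S$ a unit cube is universal, and the realizing instances satisfy $S\cap Z_C=S\cap Z_D$. For rational $\epsilon$ and the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm, deciding nonemptiness of either $S\cap Z_D$ or $S\cap Z_C$ is $\exists\mathbb R$-complete.*

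*Proof.* Take an admissible family on $S=[0,1]^J$. Put $T=R+1$, $p_T=2$ and $q_T=1$. For $t\in[T]$, define

$$\tau_t=t-\frac1{16t},\qquad\nu_t=(2\tau_t,-1),\qquad\Lambda=2\max_t\|\nu_t\|_*,\qquad\zeta^t=\Lambda(\tau_t,\tau_t^2),$$

$$f_t(x,\xi)=p_t(x)+q_t(x)\,\frac{\nu_t^\top(\zeta^t-\xi)}{\|\nu_t\|_*}.$$

Then $\|a_t(x)\|_*=q_t(x)$. The distance from $\zeta^i$ to $\{\xi:f_t(x,\xi)<0\}$ is

$$\frac{f_t(x,\zeta^i)}{q_t(x)}=r_t(x)+\frac{\Lambda(\tau_t-\tau_i)^2}{\|\nu_t\|_*}.$$

This equals $r_i(x)$ for $t=i$, and is at least $2$ otherwise. Hence $d_i=r_i$.

Let $N=\lceil R/\epsilon\rceil$, let all samples after the first $R$ equal $\zeta^T$, and set $N\delta=2k-R$. Then $\Psi=G$ on $S$, so $S\cap Z_D=\{x\in S:G(x)\ge0\}$.

For $x$ in this set, choose $\lambda=1/2$, $\alpha_t=1/(2q_t(x))$ and $s_i=1-d_i(x)/2$. The last two groups of constraints in (10) hold, and

$$\lambda\delta+\frac1N\sum_is_i=\epsilon-\frac{G(x)}{2N}\le\epsilon .$$

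Thus $x\in Z_C$, and the two feasible sets agree.

Universality and hardness follow from Theorem 1. The data are rational for the three listed norms, since $\|\nu_t\|_2=2t+1/(8t)$. Membership in $\exists\mathbb R$ follows from Proposition 1 and Lemma 5. ∎

**Remark 3** *Taking $V$ to be a circle shows that the mixed-integer convex reformulation in [1, Theorem 3] has no analogue for continuous decisions. For the $\ell_1$ and $\ell_\infty$ norms, Proposition 1 shows that the hardness of $Z_D$ in Theorem 4 needs unbounded $T$, and that Theorems 2 and 4 need unbounded $\epsilon N$, unless $\mathrm{NP}=\exists\mathbb R$.*

## 6 Conclusion

In this paper, we showed that neither assumption behind the known mixed-integer reformulations of Wasserstein DRCCP can be removed. A nonnegative support, or rows with unrelated norms, makes the problem as general as an arbitrary system of polynomial inequalities. In the joint case, the same holds for the biconvex CVaR approximation.

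These results concern exact solution. The gap in our reduction is doubly exponentially small, so they do not exclude formulations that allow a small error in the radius. We have not determined whether Theorem 2 holds for the Euclidean norm on the orthant, although Theorem 3 rules out exact formulations of a general single linear constraint there.

## Appendix A: Proofs

**Proof of Proposition 1.** By Lemma 1, $x\in Z_D$ if and only if some $\rho\in\mathbb R^N_+$ satisfies $\sigma_k(\rho)\ge N\delta$ and $d_i(x)\ge\rho_i$ for all $i$. The first condition has a linear extended formulation, by duality.

Write $\Xi=\{\xi:C\xi\le g\}$. For $\rho_i>0$, the inequality $d_i(x)\ge\rho_i$ says that every $f_t(x,\cdot)$ is nonnegative on $\{\xi\in\Xi:\|\xi-\zeta^i\|\le\rho_i\}$. The polyhedron $\Xi$ meets the interior of this ball. By strong duality, the condition is therefore equivalent to the existence of $y_{it}\ge0$ with

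$$f_t(x,\zeta^i)-y_{it}^\top(g-C\zeta^i)\ge\rho_i\|a_t(x)+C^\top y_{it}\|_*\qquad\forall t. \tag{11}$$

This gives an existential formula of polynomial size.

For membership in NP, consider a system $M(\theta)y=b(\theta)$, $y\ge0$, whose entries are affine in a bounded number of real parameters $\theta$. Its solvability for some $\theta$ is in NP. Indeed, guess the square submatrix that defines a basic solution. By Cramer's rule, its nonsingularity and the feasibility of that solution are polynomial sign conditions on $\theta$. With boundedly many variables, these conditions can be computed by interpolation and decided in polynomial time [26]. We reduce both cases to such systems.

(a) Truncating $\rho$ at its $\lceil k\rceil$-th smallest entry does not change $\sigma_k(\rho)$. We may thus assume that $\rho$ takes at most $\lceil k\rceil$ values. Guess which indices share a value and which values are zero. With the values as parameters, (11) has a linear extended formulation.

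(b) Guess $I=\{i:d_i(x)=0\}$, which must satisfy $|I|<k$. With parameters $\theta\in[0,1]^T$ and variables $w\ge0$ and $u\in\mathbb R^N_+$, impose

$$\|a_t(x)\|_*\le\theta_tw,\qquad f_t(x,\zeta^i)\ge\theta_tu_i\ \ (i\notin I),\qquad u_i=0\ \ (i\in I),\qquad\sigma_k(u)\ge N\delta w .$$

If $w>0$, these constraints give $d_i(x)\ge u_i/w$. If $w=0$, they give $U(x)=\emptyset$. In both cases $x\in Z_D$.

Conversely, let $x\in Z_D$ and put $w=\max_t\|a_t(x)\|_*$. If $w>0$, take $\theta_t=\|a_t(x)\|_*/w$ and $u=w\,d(x)$. If $w=0$, take $\theta=0$ and $u=0$. ∎

**Proof of Proposition 2.** Take an admissible family on $S=[0,1]^J$, and add $p_{R+1}=2$ and $q_{R+1}=1$. In $\mathbb R^{2R+2}$, define for $i\in[R+1]$

$$\zeta^i=80e_i,\qquad u^i=-\tfrac35e_i+\tfrac45e_{R+1+i}.$$

These vectors form a basis. Let $\Xi$ be the simplex with vertices $\zeta^i$ and $\zeta^i+3u^i$. Let $f(x,\cdot)$ be the linear function with $f(x,\zeta^i)=p_i(x)$ and $f(x,u^i)=-q_i(x)$. Then

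$$q_i(x)\,(u^i)^\top(\xi-\zeta^i)\ge p_i(x)-f(x,\xi)\qquad\forall\xi\in\Xi .$$

Indeed, equality holds at the two vertices with index $i$. At every other vertex, the left side is $48q_i$ and the right side is at most $2q_i+45$.

Hence every unsafe point is at distance more than $r_i(x)$ from $\zeta^i$. The points $\zeta^i+su^i$ with $r_i(x)<s\le3$ are unsafe, so $d_i=r_i$. Choose $N$, the repeated samples and $\delta$ as in the proof of Theorem 4. Then $\Psi=G$, and Theorem 1 and Proposition 1 apply. ∎
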